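# A randomized stage-aggregation scheme for convex stochastic optimization problems in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn's stage-aggregation scheme brackets the value of a continuous-time stochastic program by two problems with finitely many stages, but it comes without a convergence rate. We construct new bounds by observing the data once more, at a random time, in each of $N$ periods. They are valid for Markov data and convex problems with bounded state velocity and integrably bounded costs. In Kuhn's martingale setting they are never weaker than his. The lower bound always converges. Under moment conditions, the gap is $O(N^{-1/2})$, up to a logarithmic factor, if the hard constraints are deterministic and satisfy a Slater condition, or if the state constraints form a box and a curtailment condition holds. If, in addition, the problem is piecewise linear-quadratic with fixed recourse and suitably integrable semimartingale coefficients (entering in a Lipschitz manner in the Slater case), the gap is $O(N^{-1})$. Both exponents are sharp for the new scheme, whereas the earlier bounds can be off by order $N^{-1/2}$ even on a linear problem. Without a constraint qualification, neither upper bound need converge.

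**Key words.** Stochastic optimization, bounds, stage-aggregation, convergence rates, state constraints

## 1 Introduction

The size of a scenario tree grows exponentially with the number of stages. When a continuous-time problem is replaced by a multistage stochastic program, it is therefore important to know how many stages a given accuracy requires. This article provides two-sided bounds for which that question can be answered.

Our starting point is the work of Kuhn [11], which builds on the discrete-time aggregation methods of [10, 16]. Kuhn obtains upper and lower bounds by delaying and advancing the flow of information. His main theorem [11, Theorem 7.7] asserts that both converge as the grid is refined. (Statement numbers refer to the manuscript of October 30, 2008.) The data must be a Markov martingale or a linear Markov process. The random constraints must be additively separable and are replaced by penalties, and the constraint matrices must be deterministic. No rate is given.

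We improve on this theorem in two respects. First, our bounds are valid without the martingale property, separability, penalties, or deterministic matrices, and on Kuhn's problem class they lie between his bounds (Theorem 6.1). Second, we obtain rates (Theorem 7.4). Under either of two constraint qualifications and a moment condition, the gap with $N$ periods is $O(N^{-1/2})$, up to a logarithmic factor, even if the problem is merely measurable in time and data. Our main result is that the gap is then $O(N^{-1})$ for a class of piecewise linear-quadratic problems with fixed recourse and semimartingale coefficients. No smoothness of the value function or nondegeneracy of the noise is assumed. This class contains a linear problem on which Kuhn's bounds need order $\varepsilon^{-2}$ stages for accuracy $\varepsilon$, while ours need $O(\varepsilon^{-1})$ on every member. Some constraint qualification is unavoidable: Example 7.6 shows that the upper-bound part of [11, Theorem 7.7] does not hold as stated.

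Several ingredients have precedents. Random nodes are used for quadrature in [4] and for time-irregular differential equations in [9]. Our lower problem has the tree structure of multi-horizon programming [8]; see [12] for bounds within that framework and [3] for models with bridge processes between stages. Expressing a discretization error through the Hamiltonian is an idea found in [14], and we use differences of convex functions in the sense of [5]. For controlled diffusions without state constraints, [7] proves order $1/4$ for piecewise constant controls, and order one under smoothness of the value function. That problem class neither contains ours nor is contained in it.

Sections 2 and 3 fix the notation and the problem. Section 4 treats a penalty relaxation, and Section 5 the Hamiltonian. Section 6 constructs the bounds. Section 7 proves the rates and examines their sharpness.

## 2 Preliminaries

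The data process $\zeta=\{\zeta_t\}_{t\in[0,T]}$ is a Markov process with values in a Polish space, whose paths are right-continuous with left limits (rcll). Its natural filtration is $\mathbb F=\{\mathcal F_t\}$, and we write $\theta_t:=(t,\zeta_t)$. Adapted processes are taken to be progressively measurable. Relations between processes hold $dt\otimes P$-almost everywhere, and conditional expectations indexed by $t$ are taken in jointly measurable versions. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the norm of $\mathcal L^p(P)$. The letter $C$ denotes constants that may depend on the problem, but not on the number of periods or on any policy.

Besides the conditional Jensen inequality, we use the following facts.

**(F1)** Let $X$ be bounded and $\mathcal F_t$-measurable, and let $\sigma(\zeta_t)\subset\mathcal C\subset\mathcal F_t$. By the Markov property, $\mathrm E(X|\mathcal C)$ does not change if variables $\zeta_s$ with $s\ge t$ are added to $\mathcal C$.

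**(F2)** Let $\varphi(x,a)\in(-\infty,\infty]$ be Borel, lower semicontinuous (lsc) in $x\in\mathbb R^n$, and infinite for $x$ outside a fixed ball. Then $\min_x\varphi(x,a)$ is Borel in $a$ and has a Borel minimizer [2].

**(F3)** For increasing σ-fields $\mathcal C_k$ and nonnegative $X,X_k$, Doob's inequality and its dual give
$$\|\max_k\mathrm E(X|\mathcal C_k)\|_2\le2\|X\|_2,\qquad \Big\|\sum_k\mathrm E(X_k|\mathcal C_k)\Big\|_2\le2\Big\|\sum_kX_k\Big\|_2 .$$

**(F4)** If $e_0=0,e_1,\dots,e_N$ is a martingale in $\mathbb R^d$ with increments bounded by $a$, then $P(\max_k|e_k|>\varepsilon)\le2\exp(-\varepsilon^2/(2Na^2))$ [13, Theorem 3.5].

**(F5)** Infimum and supremum commute for a function that is convex and lsc on a compact convex set in its first argument, and affine and continuous on a convex set in its second [15].

## 3 Problem formulation

We work with problems of Bolza type, as in [1]:
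$$\underset{w\ \text{adapted}}{\text{minimize}}\quad \mathrm E\int_0^TL(z_t,w_t,\theta_t)\,dt,\qquad z_t=\int_0^tw_s\,ds\in\mathbb R^d. \tag{$\mathcal P$}$$
Constraints are encoded by the value $L=+\infty$. The optimal value is denoted by $V$. The following conditions hold throughout.

**(A1)** $L$ is Borel, takes values in $(-\infty,\infty]$, and is convex and lsc in $(z,w)$.

**(A2)** There is $M>0$ such that $L=+\infty$ for $|w|>M$. There is an integrable random variable $\Lambda$ such that, almost surely, $|L(z,w,\theta_t)|\le\Lambda(1+|z|)$ for all $(z,w,t)$ at which $L(z,w,\theta_t)$ is finite.

**(A3)** $V<\infty$.

In [11], the data are $\zeta=(\eta,\xi)$, and the problem is to minimize
$$\mathrm E\int_0^Tc(x_t,\eta_t,t)+\pi\cdot[f_1(x_t,t)+f_2(\xi_t,t)]^+\,dt \tag{3.1}$$
over adapted $x$ subject to
$$x_t\in\Gamma(t),\qquad W_1(t)x_t+\int_0^tW_2(s)x_s\,ds=W_0(t). \tag{3.2}$$
By *Kuhn's class* we mean these problems under conditions (C1)–(C5) of [11]. Thus $\zeta$ is a Markov martingale, $\pi\ge0$, $c$ is convex in $x$ and concave in $\eta$, and $f_1(\cdot,t),f_2(\cdot,t)$ are convex. The sets $\Gamma(t)$ are closed, convex and uniformly bounded, and the $W_i$ are bounded. All data are Borel, $c$ and $f_1+f_2$ have integrable bounds uniformly in time, and the problem is feasible.

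Delete the identically vanishing rows of (3.2). Let $L(z,w,\theta)$ be the minimum of the integrand of (3.1) over
$$\{x\in\Gamma(t):\ W_1(t)x+z=W_0(t),\ W_2(t)x=w\}.$$
By (F2), this gives an equivalent problem $\mathcal P$ satisfying (A1)–(A3). The same reduction applies when $\Gamma$ and the $W_i$ depend on $\zeta_t$, and hence to hard, nonseparable random constraints.

Our rates require one of two constraint qualifications.

**(Q1) Slater condition.** The effective domain $K(t)$ of $L(\cdot,\cdot,(t,\zeta))$ does not depend on $\zeta$. There are $\rho>0$ and a deterministic policy $w^\circ$, with state $z^\circ$, such that $(z_t^\circ+\delta,w^\circ_t)\in K(t)$ for almost all $t$ and all $|\delta|\le\rho$.

**(Q2) Curtailment condition.** There is a product $D$ of closed intervals $D_i$ with $[-\rho,\rho]^d\subset D$ for some $\rho>0$, such that $L=+\infty$ for $z\notin D$. There is $\Lambda'\in\mathcal L^2$ such that, almost surely and for all $t$,
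$$L(z',w',\theta_t)\le L(z,w,\theta_t)+\Lambda'(|z'-z|+|w'-w|)$$
whenever $z'\in D$, each $w_i'$ lies between $0$ and $w_i$, and $w'_i=w_i$ if $D_i=\mathbb R$.

In Kuhn's class the domain never depends on $\zeta$, so (Q1) only asks for strict feasibility. Condition (Q2) permits hard random constraints on $w$. For $D=\mathbb R^d$ it just says that $L$ is Lipschitz in $z$. Both conditions move $z$ while $w$ stays fixed, so dynamics with linear state feedback should first be written in variation-of-constants form.

**Example 3.1.** In the pumped storage problem of [11, Example 3.5], let $z$ be the change in reservoir content. It is confined to an interval $D$, which has $0$ in its interior if the reservoir is initially neither empty nor full. For $z\in D$,
$$L=\min\{(c_{\rm b}+\eta)x_{\rm b}+(c_{\rm s}-\eta)x_{\rm s}:\ x_{\rm i}+\epsilon_{\rm p}x_{\rm b}-x_{\rm s}=w,\ 0\le x\le\bar x,\ x_{\rm i}\le\xi\}.$$
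Here $x_{\rm b},x_{\rm s},x_{\rm i}$ are purchases, sales and accepted inflow, $\epsilon_{\rm p}>0$, and the price $\eta$ and inflow $\xi$ are geometric Brownian motions. The constraint $x_{\rm i}\le\xi$ is kept hard. One can move $w$ towards zero by reducing purchases and inflow, or by reducing sales. Thus (Q2) holds with $\Lambda'=C(1+\sup_t|\eta_t|)$.

## 4 Relaxation

A problem that satisfies no constraint qualification can be approximated by one that does. We first record a closure property.

**Lemma 4.1.** *Let $(y^j,w^j)$ be adapted processes with $|y^j|\le MT$, $|w^j|\le M$ and $\mathrm E\int_0^T|y^j_t-\int_0^tw^j_s\,ds|\,dt\to0$. Then*
$$\liminf_{j\to\infty}\ \mathrm E\int_0^TL(y_t^j,w_t^j,\theta_t)\,dt\ge V.$$

*Proof.* Pass to a subsequence along which the costs tend to their lower limit and $w^j$ converges weakly in $\mathcal L^2(dt\otimes P)$ to an adapted $w$. By Mazur's lemma, convex combinations of its tails converge strongly to $w$. The same combinations of the $y^j$ converge in $\mathcal L^1$ to the state of $w$. Along a further subsequence both converge almost everywhere. Convexity, lower semicontinuity and Fatou's lemma, with the lower bound from (A2), give the claim. □

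For $\beta>0$, let $V^\beta$ be the value of $\mathcal P$ with the integrand
$$L^\beta(z,w,\theta):=\min_{|y|\le MT}\ L(y,w,\theta)+\beta|y-z|.$$
The next statement is the counterpart of [11, Proposition 4.1].

**Proposition 4.2.** *$L^\beta$ satisfies (A1)–(A3), and it satisfies (Q2) with $D=\mathbb R^d$ and $\Lambda'=\beta$. Moreover, $V^\beta\uparrow V$ as $\beta\to\infty$.*

*Proof.* Feasible states satisfy $|z_t|\le MT$, so $V^\beta\le V$. The conditions then follow from the definition and (F2). Take $1/\beta$-optimal policies $w^\beta$, with states $z^\beta$ and minimizers $y^\beta$ from (F2). By (A2), $\beta\,\mathrm E\int|y^\beta_t-z^\beta_t|\,dt$ stays bounded as $\beta\to\infty$. Lemma 4.1 gives $\liminf V^\beta\ge V$. □

## 5 The Hamiltonian

The first-order estimate rests on a property of the Hamiltonian
$$H(z,p,\theta):=\min_w\ L(z,w,\theta)+p\cdot w .$$
Call a function *piecewise linear-quadratic* (plq) if its effective domain is a polyhedron, and this domain is a finite union of polyhedra on each of which the function is a polynomial of degree at most two. For $r\in\{1,2\}$ we introduce the following condition.

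**(P$r$)** The integrand has the form
$$L(z,w,\theta)=L_0(z,\theta)+\min\{g(x,\alpha(\theta),b(t,z)):\ B(t)x=w\},\qquad b(t,z)=A(t)z+A_0(t),$$
where:

- $g$ is plq and convex in $x$, and $x$ is bounded on its domain;
- $A,A_0,B$ are deterministic and of bounded variation;
- $\alpha_t:=\alpha(\theta_t)$ equals $m_t+n_t$, where $m$ is an rcll $\mathbb F$-martingale, and both $\sup_t|\alpha_t|$ and the total variation of $n$ belong to $\mathcal L^r$;
- if $r=1$, then $g(x,\alpha',b)\le g(x,\alpha,b)+C|\alpha'-\alpha|$ for all arguments.

The term $L_0$ may contain arbitrary convex state costs and state constraints. Recourse is fixed in the sense that $g$ depends on time and data only through $\alpha$ and $b$.

**Example 5.1.** In (3.1)–(3.2), let $c=\eta\cdot x$, $f_1=A_1x$, $f_2=-\xi$ and $\Gamma(t)=\{x:A_2x\le\gamma(t)\}$. Suppose that $A_1,A_2,W_1$ are constant, that $W_0,W_2,\gamma$ have bounded variation, and that $\mathrm E\sup_t|\zeta_t|<\infty$. Then (P1) holds with $\alpha=\zeta$, $B=W_2$ and $b=(b',b'')=(\gamma(t),W_0(t)-z)$. Here $g$ is the integrand of (3.1), restricted by $A_2x\le b'$, $W_1x=b''$ and a large box for $x$.

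Example 3.1 satisfies (P2), with $L_0$ the indicator function of $D$.

**Lemma 5.2.** *Under (P$r$) there are real-valued functions $\phi(v,b)$ and $\Psi(v,b)$, defined on the whole space, such that:*

*(i) $H(z,p,\theta)=L_0(z,\theta)+\phi(v,b(t,z))$ with $v=(B(t)^\top p,\alpha(\theta))$, whenever the left side is finite;*

*(ii) $\Psi+\phi$ and $\Psi-\phi$ are convex in $v$ for each $b$;*

*(iii) for $\chi\in\{\phi,\Psi\}$, $a\ge1$, and $v,v',b,b'$ of norm at most $a$,*
$$|\chi(v,b)-\chi(v',b')|\le C\big(a^{r-1}|v-v'|+a|b-b'|\big).$$

The proof is finite-dimensional and is given in Appendix A.

## 6 Stage-aggregation

Put $h=T/N$, $t_k=kh$ and $I_k=[t_k,t_{k+1})$. Unless indicated otherwise, sums over $k$ run from $0$ to $N-1$. On a product extension of the sample space, let $\tau_k$ be uniform on $I_k$, independently of each other and of the original space. We write $\mathrm E^\tau$ for integration over these sampling times alone. Set
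$$\Theta_k:=\theta_{\tau_k},\qquad\mathcal G_k:=\sigma(\zeta_{t_0},\dots,\zeta_{t_k}),\qquad\mathcal H_k:=\mathcal G_k\vee\sigma(\Theta_0,\dots,\Theta_{k-1}).$$

**The upper problem.** Knowing $\mathcal H_k$, the decision maker chooses a plan $\{\hat w_t\}_{t\in I_k}$ with $|\hat w_t|\le M$ and a radius $R_k\in[0,2M]$. After also observing $\Theta_k$, she chooses a velocity $U_k$ with $|U_k-\hat w_{\tau_k}|\le R_k$. The state evolves according to
$$Z_0=0,\qquad Z_{k+1}=Z_k+\int_{I_k}\hat w_t\,dt+h(U_k-\hat w_{\tau_k}).$$
Let $\overline V_N$ be the infimum of
$$h\sum_k\mathrm E\sup_{|\delta|\le hR_k}L\Big(Z_k+\int_{t_k}^{\tau_k}\hat w_s\,ds+\delta,\ U_k,\ \Theta_k\Big). \tag{6.1}$$
The supremum is measurable, since by lower semicontinuity it can be taken over a countable dense set.

**The lower problem.** A policy is a pair of processes $(y,w)$ with $|w|\le M$ such that, for $t\in I_k$, $(y_t,w_t)$ is a Borel function of $(\zeta_{t_0},\dots,\zeta_{t_k},\theta_t)$. Its averaged state is $\bar z_t:=\int_0^t\mathrm E(w_s|\mathcal G_N)\,ds$. Let $\underline V_N$ be the infimum of
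$$\mathrm E\int_0^TL(y_t,w_t,\theta_t)\,dt=h\sum_k\mathrm E\,L(y_{\tau_k},w_{\tau_k},\Theta_k)$$
subject to
$$|y_t-\bar z_{t_k}|\le Mh\quad(t\in I_k),\qquad \mathrm E(y_t|\mathcal G_N)=\bar z_t. \tag{6.2}$$
By (F1), $\mathcal G_N$ may be replaced by $\mathcal G_{k+1}$ on $I_k$. In particular, $\bar z_{t_k}$ is $\mathcal G_k$-measurable.

Both problems are convex and involve two observations per period. In the upper problem the sampled velocity drives the state. In the lower problem it is averaged before the next period begins.

For Kuhn's class we compare these values with the bounds $V_N^\pm$ of [11, Theorem 6.3] on the same grid. Both minimize over $x$ subject to (3.2). For $V_N^+$, the decision $x_t$ is $\mathcal G_k$-measurable on $I_k$, and the cost rate is
$$c(x_t,\eta_{t_k},t)+\pi\cdot[f_1(x_t,t)+f_2(\xi_{t_{k+1}},t)]^+ .$$
For $V_N^-$, it is $\mathcal G_{k+1}$-measurable, and the cost rate is
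$$c(x_t,\eta_{t_{k+1}},t)+\pi\cdot[\mathrm E(f_1(x_t,t)|\mathcal G_k)+f_2(\xi_{t_k},t)]^+ .$$

**Theorem 6.1.** *We have $\underline V_N\le V\le\overline V_N$. In Kuhn's class,*
$$V_N^-\le\underline V_N\le V\le\overline V_N\le V_N^+ .$$

*Proof. Step 1: $\underline V_N\le V$.* Let $w$ have finite cost in $\mathcal P$, with state $z$. For $t\in I_k$, let $(y_t,w_t')$ be the conditional expectation of $(z_t,w_t)$ given $\mathcal G_k\vee\sigma(\zeta_t)$. By (F1), it is also the conditional expectation given $\mathcal G_N\vee\sigma(\zeta_t)$. Hence the averaged state of $w'$ is
$$\bar z_t=\mathrm E(z_t|\mathcal G_N)=\mathrm E(y_t|\mathcal G_N).$$
By (F1) again, $\bar z_{t_k}=\mathrm E(z_{t_k}|\mathcal G_k\vee\sigma(\zeta_t))$, so $|y_t-\bar z_{t_k}|\le Mh$. Thus $(y,w')$ satisfies (6.2). By Jensen's inequality it costs no more than $w$.

*Step 2: $V\le\overline V_N$.* Take an upper policy of finite cost, written as Borel functions of the observations. For $t\in I_k$, let $U_k[t]$ result from substituting $\theta_t$ for $\Theta_k$, and put $w_t:=\mathrm E^\tau U_k[t]$. This process is adapted to $\mathbb F$.

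The plan on $I_k$ does not depend on $\tau_k$, so $\mathrm E^\tau(Z_{k+1}-Z_k)=\int_{I_k}w_t\,dt$. The state of $w$ at $t\in I_k$ is therefore
$$z_t=\mathrm E^\tau\Big(Z_k+\int_{t_k}^t\hat w_s\,ds+\delta_t\Big),\qquad\delta_t:=\int_{t_k}^t(U_k[s]-\hat w_s)\,ds .$$
By Fubini's theorem, $|U_k[s]-\hat w_s|\le R_k$ almost everywhere, so $|\delta_t|\le hR_k$. Jensen's inequality for $\mathrm E^\tau$ gives
$$L(z_t,w_t,\theta_t)\le\mathrm E^\tau\sup_{|\delta|\le hR_k}L\Big(Z_k+\int_{t_k}^t\hat w_s\,ds+\delta,\ U_k[t],\ \theta_t\Big).$$
The integral of the right side with respect to $dt\otimes P$ is (6.1).

*Step 3: $\overline V_N\le V_N^+$.* Given $x$ feasible for $V_N^+$, take $\hat w_t=W_2(t)x_t$ and $R_k=0$. Then (6.1) is at most (3.1). By the martingale property and Jensen's inequality, (3.1) can only increase when $\eta_t$ is replaced by $\eta_{t_k}$ and $\xi_t$ by $\xi_{t_{k+1}}$.

*Step 4: $V_N^-\le\underline V_N$.* Given a lower policy of finite cost, use (F2) to select $x_t$ attaining $L(y_t,w_t,\theta_t)$. Put $x'_t:=\mathrm E(x_t|\mathcal G_N)$, which equals $\mathrm E(x_t|\mathcal G_{k+1})$ on $I_k$. Conditioning the equations $W_1x_t+y_t=W_0$ and $W_2x_t=w_t$ on $\mathcal G_N$ and using (6.2) shows that $x'$ satisfies (3.2). Since $x_t$ is $\mathcal F_t$-measurable, Jensen's inequality gives
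$$\mathrm E\,c(x_t,\eta_t,t)\ge\mathrm E\,c(x_t,\eta_{t_{k+1}},t)\ge\mathrm E\,c(x'_t,\eta_{t_{k+1}},t),$$
$$\mathrm E(f_1(x_t,t)+f_2(\xi_t,t)|\mathcal G_k)\ge\mathrm E(f_1(x_t',t)|\mathcal G_k)+f_2(\xi_{t_k},t).$$
As $[\cdot]^+$ is convex and nondecreasing, the claim follows. □

Step 2 is constructive: it turns any upper policy into a continuous-time policy that satisfies all hard constraints and costs no more.

## 7 Convergence

Fix a lower policy $(y,w)$ with finite cost $J$. We will convert it into an upper policy. The first task is to find sampled velocities whose sums follow $\bar z$ (Lemma 7.1 and Proposition 7.2). The second is to remove the effect of the remaining state error (Proposition 7.3).

Write $Y_k:=y_{\tau_k}$ and $U^0_k:=w_{\tau_k}$, and note that $|Y_k|\le MT$. Let $\mathcal U$ be the set of sequences $U=(U_k)$ such that $U_k$ is $\mathcal H_k\vee\sigma(\Theta_k)$-measurable and $L(Y_k,U_k,\Theta_k)<\infty$ almost surely. For $U\in\mathcal U$ put
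$$F(U):=h\sum_k\mathrm E\,L(Y_k,U_k,\Theta_k),\qquad e_k(U):=h\sum_{j<k}U_j-\bar z_{t_k},\qquad e^*(U):=\max_{k\le N}|e_k(U)| .$$
Then $U^0\in\mathcal U$ and $F(U^0)=J$. We use three families of conditional expectations:
$$\mathrm E_k:=\mathrm E(\cdot|\mathcal H_k),\qquad\mathrm E'_k:=\mathrm E(\cdot|\mathcal H_k\vee\sigma(\Theta_k)),\qquad\mathrm E''_k:=\mathrm E(\cdot|\mathcal H_k\vee\mathcal G_{k+1}).$$
The last two σ-fields lie between $\mathcal H_k$ and $\mathcal H_{k+1}$, so each family belongs to a filtration.

**Lemma 7.1.** *For $U\in\mathcal U$,*
$$e_k(U)=h\sum_{j<k}(U_j-\mathrm E_j''U_j^0). \tag{7.1}$$
*Moreover, $\|e^*(U^0)\|_2\le2MTN^{-1/2}$ and $P(e^*(U^0)>\varepsilon)\le2\exp(-N\varepsilon^2/(8M^2T^2))$.*

*Proof.* The vector $(\Theta_0,\dots,\Theta_{k-1})$ depends on the path before $t_k$, and $(\Theta_k,\zeta_{t_{k+1}})$ depends on the path from $t_k$ on. They use independent sampling times. By the Markov property they are conditionally independent given $\mathcal G_k$. Therefore
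$$h\,\mathrm E_k''U_k^0=h\,\mathrm E(U_k^0|\mathcal G_{k+1})=\bar z_{t_{k+1}}-\bar z_{t_k},$$
which proves (7.1). Thus $e_k(U^0)$ is an $(\mathcal H_k)$-martingale. Its increments are bounded by $2Mh$ and have second moments at most $M^2h^2$. Apply (F3) and (F4). □

For plq problems, a better choice of $U$ achieves first order.

**Proposition 7.2.** *Assume (P$r$), and let $r^*\in\{\infty,2\}$ be the exponent conjugate to $r$. For every $\lambda>0$ there is a constant $C$, depending also on $\lambda$, such that*
$$\inf_{U\in\mathcal U}\ F(U)+\lambda\|e^*(U)\|_{r^*}\le J+Ch .$$

*Proof. Step 1: Duality.* By (A1) and (A2), $\mathcal U$ is convex, bounded and closed in $\mathcal L^2$, hence weakly compact. The functional $F$ is convex and, by Fatou's lemma, lsc, hence weakly lsc. Furthermore,
$$\lambda\|e^*(U)\|_{r^*}=\sup_q\ \mathrm E\sum_{j=1}^Nq_j\cdot e_j(U),$$
where $q$ ranges over the square-integrable sequences with $\|\sum_j|q_j|\|_r\le\lambda$. By (F5), it suffices to fix such a $q$ and to find $U\in\mathcal U$ with $F(U)+\mathrm E\sum_jq_j\cdot e_j(U)\le J+Ch$, where $C$ does not depend on $q$.

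Put $p_k:=\sum_{j>k}q_j$, so that $p_N=0$. By (7.1),
$$\mathrm E\sum_jq_j\cdot e_j(U)=h\sum_k\mathrm E\big[(\mathrm E_k'p_k)\cdot U_k-(\mathrm E_k'\mathrm E_k''p_k)\cdot U_k^0\big].$$
Use (F2) to choose $U_k$ attaining $H(Y_k,\mathrm E'_kp_k,\Theta_k)$. Then $F(U)+\mathrm E\sum_jq_j\cdot e_j(U)\le J+h\sum_kG_k$, where
$$G_k:=\mathrm E\big[H(Y_k,\mathrm E_k'p_k,\Theta_k)-H(Y_k,\mathrm E_k'\mathrm E_k''p_k,\Theta_k)\big].$$
It remains to prove that $\sum_kG_k\le C$. By Lemma 5.2(i), the term $L_0$ cancels, and $G_k=\mathrm E[\phi(v'_k,b_k')-\phi(v_k'',b_k')]$ with
$$v_k':=(B(\tau_k)^\top\mathrm E'_kp_k,\ \alpha_{\tau_k}),\qquad v_k'':=(B(\tau_k)^\top\mathrm E'_k\mathrm E_k''p_k,\ \alpha_{\tau_k}),\qquad b'_k:=b(\tau_k,Y_k).$$

*Step 2: Comparison with a process on the grid.* For $0\le k\le N$ define the $\mathcal H_k$-measurable vectors
$$v_k:=(B(t_k)^\top\mathrm E_kp_k,\ \alpha_{t_k}),\qquad b_k:=b(t_k,\bar z_{t_k}).$$
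Let $\omega_k$ be $h$ plus the variation of $(A,A_0,B)$ on $[t_k,t_{k+1}]$. Set
$$\Xi:=1+\sum_j|q_j|+\sup_t|\alpha_t|,\qquad\gamma_k:=\omega_k\Xi+|q_{k+1}|+\operatorname{Var}_{[t_k,t_{k+1}]}n,$$
$$\Xi_k:=(\mathrm E_k+\mathrm E_{k+1}+\mathrm E_k'+\mathrm E_k'\mathrm E_k'')\Xi,\qquad\hat\gamma_k:=(\mathrm E_k+\mathrm E_k'+\mathrm E_k'\mathrm E_k'')\gamma_k .$$
The numbers $\sum_k\omega_k$, $\|\Xi\|_r$ and $\|\sum_k\gamma_k\|_r$ are at most $C$.

Since the sampling times are independent of $\mathbb F$, we have $\mathrm E_k'(m_{t_{k+1}}-m_{\tau_k})=0$ and $\mathrm E_k(m_{t_{k+1}}-m_{t_k})=0$. Also $\mathrm E_k''\alpha_{t_{k+1}}=\alpha_{t_{k+1}}$ and $p_k-p_{k+1}=q_{k+1}$. Together with (6.2), these identities yield
$$\begin{aligned}|v_k'-\mathrm E_k'v_{k+1}|+|v_k''-\mathrm E'_k\mathrm E_k''v_{k+1}|+|v_k-\mathrm E_kv_{k+1}|&\le C\hat\gamma_k,\\ |b'_k-b_k|+|b_{k+1}-b_k|&\le C\omega_k .\end{aligned} \tag{7.2}$$
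All vectors in (7.2) have norm at most $C\Xi_k$. By Lemma 5.2(iii), exchanging two vectors that are compared in (7.2) changes the expectation of $\phi$ or $\Psi$ by at most $C\varepsilon_k$, where
$$\varepsilon_k:=\mathrm E\big[\Xi_k^{r-1}\hat\gamma_k+\omega_k\Xi_k\big].$$
We have $\sum_k\varepsilon_k\le C$. For $r=1$ this holds because conditioning preserves means. For $r=2$ we use in addition
$$\sum_k\mathrm E[\Xi_k\hat\gamma_k]\le\|\max_k\Xi_k\|_2\,\Big\|\sum_k\hat\gamma_k\Big\|_2\le C,$$
which follows from (F3), applied twice in succession for the terms with $\mathrm E_k'\mathrm E_k''$.

*Step 3: Telescoping.* Both $\mathrm E_k'v_{k+1}$ and $\mathrm E_k'\mathrm E_k''v_{k+1}$ have conditional mean $\mathrm E_kv_{k+1}$ given $\mathcal H_k$. Lemma 5.2(ii) and Jensen's inequality give
$$\mathrm E(\Psi-\phi)(\mathrm E_k'v_{k+1},b_k)\ge\mathrm E(\Psi-\phi)(\mathrm E_kv_{k+1},b_k),$$
$$\mathrm E(\Psi+\phi)(\mathrm E_k'\mathrm E_k''v_{k+1},b_k)\ge\mathrm E(\Psi+\phi)(\mathrm E_kv_{k+1},b_k).$$
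Since $\Psi$ is convex in $v$, each $\Psi$-term on the left is at most $\mathrm E\Psi(v_{k+1},b_k)$. Adding the two inequalities, we obtain
$$\mathrm E\big[\phi(\mathrm E_k'v_{k+1},b_k)-\phi(\mathrm E_k'\mathrm E_k''v_{k+1},b_k)\big]\le2\,\mathrm E\big[\Psi(v_{k+1},b_k)-\Psi(\mathrm E_kv_{k+1},b_k)\big].$$
By Step 2,
$$G_k\le2\,\mathrm E\big[\Psi(v_{k+1},b_{k+1})-\Psi(v_k,b_k)\big]+C\varepsilon_k .$$
The first term telescopes. The $b_k$ are uniformly bounded, so Lemma 5.2(iii) bounds the two end terms by $C\,\mathrm E\,\Xi^r$. Hence $\sum_kG_k\le C$. □

The constraint qualifications enter only through the next result.

**Proposition 7.3.** *Let $U\in\mathcal U$ and $e^*=e^*(U)$.*

*(i) Under (Q1), for every $\varepsilon\ge0$,*
$$\overline V_N\le F(U)+C\big(\varepsilon+h+\mathrm E[\Lambda1_{\{e^*>\varepsilon\}}]\big).$$

*(ii) Under (Q2), if $Mh\le\rho/2$, then $\overline V_N\le F(U)+C(\|e^*\|_2+h)$. If $D=\mathbb R^d$, then for all $N$,*
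$$\overline V_N\le F(U)+T\|\Lambda'\|_2(\|e^*\|_2+2Mh).$$

*Proof.* (i) Put $\mu:=(\varepsilon+4Mh)/\rho$. The Slater policy, with plan $w^\circ$ and radius zero, costs at most $F(U)+C$ by (A2). This settles the case $\mu>1$, so assume $\mu\le1$.

Let $\nu$ be the first $k<N$ with $|e_k(U)|>\varepsilon$, and let $\nu=N$ if there is none. This is an $(\mathcal H_k)$-stopping time, and $|e_\nu(U)|\le\varepsilon+2Mh$. Define an auxiliary policy as follows. In periods $k<\nu$, use the plan $0$, the radius $M$ and the velocity $U_k$. On $\{\nu=j\}$, use the plan $\hat w_t=\mathrm E(w_t|\mathcal G_j)$ and radius zero from $t_j$ onwards.

We claim that every point at which (6.1) evaluates $L$ under this policy has the form
$$(y^*+\delta,w^*)\quad\text{with}\quad(y^*,w^*)\in K(\tau_k),\quad|y^*|\le MT,\quad|\delta|\le\mu\rho .$$
For $k<\nu$ this holds with $(y^*,w^*)=(Y_k,U_k)$, by (6.2). On $\{\nu=j\}$, the state at $t\ge t_j$ is $e_j(U)+\mathrm E(\bar z_t|\mathcal G_j)$, and $|\bar z_t-y_t|\le2Mh$. So we may take for $(y^*,w^*)$ the value of $\mathrm E((y_t,w_t)|\mathcal G_j)$ at $t=\tau_k$. It lies in $K(\tau_k)$, which is closed and convex by (A1) and (A2).

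Now mix the auxiliary policy and the Slater policy with weights $1-\mu$ and $\mu$. The evaluation points become
$$(1-\mu)(y^*,w^*)+\mu(z^\circ_{\tau_k}+\delta',w^\circ_{\tau_k}),\qquad|\delta'|\le\rho .$$
By convexity, (Q1) and (A2), the value of $L$ at such a point is at most
$$L(Y_k,U_k,\Theta_k)+C\Lambda(\mu+1_{\{\nu<N\}}).$$
Multiply by $h$, sum, and take expectations.

(ii) We use the plan $0$ and the radius $M$ throughout. Put $S_k:=h\sum_{j<k}U_j$, so that $|S_k-Y_k|\le e^*+Mh$. If $D=\mathbb R^d$, the velocities $U_k$ give the stated bound directly.

In general, let $D^h$ be the box obtained by moving each finite endpoint of $D$ inwards by $Mh$. Let $Z_0=0$, let $Z_{k+1}$ be the projection of $Z_k+hU_k$ onto $D^h$, and use the velocities $U_k':=(Z_{k+1}-Z_k)/h$. The pair $(U_k,U_k')$ is of the kind allowed in (Q2), and $Z_k+\delta\in D$ for $|\delta|\le Mh$.

Fix a coordinate $i$, and let $c_k$ be the $i$th coordinate of $Z_k-S_k$. Since $Y_k\in D$, the $i$th coordinate of each $S_k$, $k\le N$, lies within $a:=e^*+3Mh$ of $D_i^h$. The sequence $c$ increases only in steps where $Z$ ends at the lower endpoint, and its new value is then at most $a$. It decreases only at the upper endpoint, and its new value is then at least $-a$. Hence $|c_k|\le a$ for all $k$.

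Between an increase and a decrease of $c$, the coordinate must cross $D_i^h$, which takes time at least $\rho/M$. So $c$ has at most $1+MT/\rho$ monotone runs, each of variation at most $2a$. Summing over the coordinates gives
$$\max_k|Z_k-S_k|+h\sum_k|U_k'-U_k|\le Ca .$$
By (Q2), the policy costs at most $F(U)+C\,\mathrm E[\Lambda'a]$. The Cauchy–Schwarz inequality completes the proof. □

We can now state the main result.

**Theorem 7.4.** *Assume (A1)–(A3). Then $\underline V_N\le V\le\overline V_N$ and $\underline V_N\to V$. The gap $\Delta_N:=\overline V_N-\underline V_N$ behaves as follows.*

*(i) Under (Q1), $\Delta_N\to0$. If also $\Lambda\in\mathcal L^p$ for some $p>1$, then $\Delta_N=O(\sqrt{\log N/N})$.*

*(ii) Under (Q2), $\Delta_N=O(N^{-1/2})$. If $D=\mathbb R^d$, then $\Delta_N\le4MT^2\|\Lambda'\|_2\,N^{-1/2}$ for all $N$.*

*(iii) Under (Q1) and (P1), or under (Q2) and (P2),*
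$$\Delta_N=O(N^{-1}).$$

*Proof.* The inequalities are those of Theorem 6.1. For any lower policy of finite cost, $\int_0^{t_k}w_s\,ds-\bar z_{t_k}=\mathrm E^\tau e_k(U^0)$. By (6.2) and Lemma 7.1,
$$\mathrm E\Big|y_t-\int_0^tw_s\,ds\Big|\le2Mh+2MTN^{-1/2}.$$
Lemma 4.1, applied to $1/N$-optimal lower policies, shows that $\underline V_N\to V$.

For the remaining claims we bound $\overline V_N-J$ uniformly over the lower policies and then take the infimum over $J$.

(i) Apply Proposition 7.3(i) with $U=U^0$ and $\varepsilon^2=8aM^2T^2\log N/N$, where $a\ge1$ is fixed. By Lemma 7.1, $P(e^*>\varepsilon)\le2N^{-a}$. Since $\Lambda$ is integrable, $\mathrm E[\Lambda1_{\{e^*>\varepsilon\}}]\to0$ uniformly. If $\Lambda\in\mathcal L^p$, choose $a$ conjugate to $p$. Hölder's inequality then bounds this term by $2\|\Lambda\|_p/N$.

(ii) Apply Proposition 7.3(ii) with $U=U^0$, and use Lemma 7.1.

(iii) Under (Q1), take $\varepsilon=\|e^*(U)\|_\infty$ in Proposition 7.3(i). Under (Q2), use Proposition 7.3(ii). In either case there is a constant $\lambda$ such that, for all large $N$ and all $U\in\mathcal U$,
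$$\overline V_N\le F(U)+\lambda\|e^*(U)\|_{r^*}+\lambda h .$$
Proposition 7.2 gives $\overline V_N\le J+Ch$. □

In particular, the storage problem of Example 3.1 has a gap of order $1/N$ with all its constraints kept hard. So do the linear problems of Example 5.1 that satisfy (Q1). Without any constraint qualification, Proposition 4.2 and Theorem 7.4(ii) give the following.

**Corollary 7.5.** *Under (A1)–(A3) alone, the two aggregated values for $L^\beta$ enclose $V^\beta$ and differ by at most $4\beta MT^2N^{-1/2}$. If $\beta=\beta_N\to\infty$ with $\beta_N=o(\sqrt N)$, both converge to $V$.*

The remaining examples, all with $T=1$, mark the limits of these results.

**Example 7.6 (A constraint qualification is needed).** Let $\eta_t=\epsilon1_{\{t\ge1/3\}}$, where $\epsilon$ is a fair random sign. Minimize $\mathrm E\int_0^1\eta_tx_t\,dt$ subject to
$$|x_t|\le1,\qquad\int_0^t1_{\{s>1/3\}}x_s\,ds-(t-\tfrac13)^+x_t=0 .$$
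This problem is in Kuhn's class, with $f_1=f_2=0$. For $t>1/3$ the integral $z_t$ solves $z_t=(t-\frac13)\dot z_t$, so the constraint says that $x$ is constant on $(1/3,1]$. The constant $-\epsilon$ is admissible, and $V=-2/3$.

If $3$ does not divide $N$, a policy for $V^+_N$ must fix the constant before $\epsilon$ is observed. Hence $V_N^+=0$ along the dyadic grids, contrary to [11, Theorem 7.7(i)]. The gap in that proof is in [11, Proposition 7.1(ii)], where the approximating policies are not shown to satisfy the dynamic constraint. On the same grids $\overline V_N=0$ too, because finite cost forces $R_k=0$ and the plan must then fix the constant in advance.

**Example 7.7 (The earlier bounds are not of first order).** Let $\eta=\xi$ be a Brownian motion stopped at $\pm1$. Minimize $\mathrm E\int_0^1\eta_tx_t+2|x_t-\xi_t|\,dt$ over $|x_t|\le2$. This is a penalized linear problem in Kuhn's class. It has no state ($d=0$), satisfies (Q1) and (P1), and has
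$$\underline V_N=\overline V_N=V=\int_0^1\mathrm E\,\xi_t^2\,dt.$$
Put $X_k=\xi_{t_{k+1}}-\xi_{t_k}$. If $x$ is $\mathcal G_k$-measurable, then $\mathrm E|x-\xi_{t_k}|\le\mathrm E|x-\xi_{t_{k+1}}|$, and therefore
$$\mathrm E[\xi_{t_k}x+2|x-\xi_{t_{k+1}}|]\ge\mathrm E\,\xi_{t_k}^2+\mathrm E|x-\xi_{t_{k+1}}|\ge\mathrm E\,\xi_{t_k}^2+\tfrac12\mathrm E|X_k| .$$
In the problem defining $V_N^-$, the decision
$$x=\xi_{t_k}-\tfrac12\big(\operatorname{sgn}X_k-\mathrm E(\operatorname{sgn}X_k|\mathcal G_k)\big)$$
incurs no penalty and has expected cost rate $\mathrm E\,\xi_{t_k}^2-\frac12\mathrm E|X_k|$.

Now $|h\sum_k\mathrm E\,\xi_{t_k}^2-V|\le h$. Also $\mathrm E|X_k|\ge\sqrt h/C$, because $P(|\xi_{t_k}|\le1/2)$ is bounded away from zero. Thus both $V_N^+-V$ and $V-V_N^-$ are at least $N^{-1/2}/C$ for large $N$.

**Example 7.8 (Sharpness).** (a) Let $d=1$, and let $L=|z|$ if $w=\zeta\in[-1,1]$ and $L=+\infty$ otherwise. Then (Q2) holds with $D=\mathbb R$ and $M=\Lambda'=1$. Given $N\ge2$, let $\zeta$ vanish on the first half of each period and at time $1$, and let it equal an independent fair sign on each second half. Then $\mathcal G_N$ is trivial, $\bar z=0$ and $\underline V_N=0$. By Khintchine's inequality, $\mathrm E|z_t|\ge h\sqrt k/C$ on $I_k$, so $V\ge N^{-1/2}/C$ with an absolute constant. Hence the uniform bound in Theorem 7.4(ii) has the best possible order.

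(b) Let $d=2$, and let $L=|z_2|+|w_1-\zeta|$ if $|w_1|\le1$ and $w_2=0$, and $L=+\infty$ otherwise. Let $\zeta$ start at zero and jump to a fair sign at an independent time that is uniform on $[0,2]$. Conditions (Q1), (Q2), (P1) and (P2) all hold, and $V=0$.

Condition on $\mathcal H_k$, and suppose that $\zeta_{t_k}=0$, which has probability at least $1/2$. The supremum in (6.1) contributes at least $hR_k$ through $|z_2|$. The jump occurs before $\tau_k$ with probability at least $h/4$. Its sign is independent of the plan, so the second term then has mean at least $(1-R_k)^+$. Since $hR_k+\frac h4(1-R_k)^+\ge\frac h4$, we obtain $\Delta_N\ge1/(8N)$. Thus Theorem 7.4(iii) is sharp for this scheme.

**Remark 7.9.** The second constraint in (6.2) is needed only for the comparison with $V_N^-$. Under (Q2), the rates use only the plan $0$ and the radius $M$. They therefore persist for simplified upper and lower problems with $d$ and $2d$ scalar decisions per period and scenario. Discretizing the distributions of the observations is a separate step, which we do not treat. The constant in Theorem 7.4(iii) depends on the polyhedral structure of $g$ and is not explicit. We do not know whether the logarithm in Theorem 7.4(i) can be removed.

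## A Proof of Lemma 5.2

*Construction of $\phi$.* Let the polyhedron $Q$ be the projection of $\operatorname{dom}g$ onto the variables $(\alpha,b)$. For $(\alpha,b)\in Q$ put
$$\phi_0(u,\alpha,b):=\min_x\ g(x,\alpha,b)+u\cdot x .$$
The function $g$ is continuous on its domain. The $x$-sections of this domain are compact and, by Hoffman's bound [6], Lipschitz in $(\alpha,b)\in Q$ for the Hausdorff distance. So $\phi_0$ is continuous.

Call a set semilinear if it is a finite union of sets defined by finitely many weak or strict linear inequalities. By convexity in $x$, a feasible $x$ is optimal if and only if it satisfies the first-order condition on every piece of $g$ that contains $(x,\alpha,b)$. Once these pieces and their active inequalities are fixed, the conditions say that certain affine functions of $(x,u,\alpha,b)$ lie in fixed polyhedral cones. The set of optimal tuples is therefore semilinear.

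Semilinear sets are closed under Boolean operations and, by Fourier–Motzkin elimination, under projections. Hence the lexicographically smallest minimizer has a semilinear graph. Split this graph into finitely many convex semilinear sets, each lying in one piece of $g$. A convex graph is the graph of an affine map. So $\phi_0$ is quadratic on the projection of each set, and by continuity on its closure. Thus $\phi_0$ is plq.

The Euclidean projection $\Pi$ onto $Q$ is piecewise affine. With $v=(u,\alpha)$, the function
$$\phi(v,b):=\phi_0(u,\Pi(\alpha,b))$$
is therefore plq on the whole space, and it satisfies (i). Its gradient grows at most linearly, which gives (iii) for $\phi$ when $r=2$. If $r=1$, then $Q$ does not restrict $\alpha$, and $\Pi$ acts on $b$ alone. Then $\phi$ is Lipschitz in $v$ with a constant $\kappa_0$ independent of $b$, and (iii) holds for $\phi$ again.

*Construction of $\Psi$.* Write $X=(v,b)$. Let $\{\ell_i=0\}$ be the distinct hyperplanes that define the pieces of $\phi$, normalized by $|\nabla\ell_i|=1$. On each chamber of this arrangement, $\phi$ is a quadratic polynomial $\phi_j$. By continuity of $\phi$, its gradient jumps across a facet in $\{\ell_i=0\}$ by $\gamma(X)\nabla\ell_i$, where $|\gamma(X)|\le C(1+|X|)$.

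Fix a unit direction $e$ in $v$-space. Almost every line with direction $(e,0)$ lies in no hyperplane and meets no intersection of two of them. By continuity it suffices to prove (ii) on such lines. There, the distributional second derivative of $\phi$ has density $e^\top S_je$ on chamber $j$, where $S_j:=\nabla^2_{vv}\phi_j$. At each crossing it has an atom of absolute mass $|\gamma(X)|\,|\nabla_v\ell_i\cdot e|$.

For $r=2$, take
$$\Psi(X):=\kappa|X|^2+\kappa\Big(1+|X|+\sum_i|\ell_i(X)|\Big)^2 .$$
Both terms are convex. The first has second derivative $2\kappa$ along the line. The second has an atom of mass at least $4\kappa(1+|X|)|\nabla_v\ell_i\cdot e|$ at each crossing. For large $\kappa$, independent of the line, this proves (ii). Property (iii) is clear.

For $r=1$, we have $|\gamma(X)|\,|\nabla_v\ell_i|\le2\kappa_0$. So $|\gamma|\le C$ on every hyperplane that such a line can cross. Take
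$$\Psi(X):=\kappa\sum_i|\ell_i(X)|+\kappa\sum_j\sqrt{1+|\nabla_v\phi_j(X)|^2}.$$
Each $\nabla_v\phi_j$ is affine, so all terms are convex and globally Lipschitz, and (iii) holds. For large $\kappa$ the first sum dominates the atoms of $\phi$. On chamber $j$ we have $|\nabla_v\phi_j|\le\kappa_0$, so the $j$th square root has second derivative at least $(1+\kappa_0^2)^{-3/2}|S_je|^2$ along the line. Diagonalizing the symmetric matrix $S_j$ shows that $|e^\top S_je|\le C|S_je|^2$. Hence the second sum dominates the density for large $\kappa$, and (ii) follows. □
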